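# How many concepts does a bottleneck need? Sharp asymptotics for Gaussian inputs under covariance shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A concept bottleneck model (CBM) replaces a $d$-dimensional embedding by $m$ concept scores. We determine how small $m$ can be if the concepts must express every task that a linear probe on the embedding learns to risk $R$ from $n$ examples. We assume Gaussian inputs, squared loss, linear output layers and $n\to\infty$. The concepts may be arbitrary nonlinear functions, fixed before the task is revealed.

Suppose the input covariance is known up to a factor $\Gamma$ and the tolerated misspecification is $\varepsilon>2R$. As $d/n$ and $\Gamma$ grow, the worst-case number of concepts needed is asymptotic to

$$\frac{1-\varepsilon}{\varepsilon}\,\min\left\{\Gamma n\,\frac{R}{1-R},\ \sqrt{nd\,\frac{R}{1-R}}\right\}.$$

Two explicit random designs attain it. For $\sqrt{nd}\ll m\ll d\le n^5$ and unrestricted shift, we also find the exact sample cost of the bottleneck for the best probe, which is of order $nd/m$. Finally, selecting concepts for each task from a vocabulary of polynomial size saves at most a logarithmic factor on $\sqrt{nd}$.

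## 1 Introduction

CBMs [1] predict through a short list of named features. Recent versions compute these features from a multimodal embedding and fit a linear layer on top [2]. Their natural competitor is a linear probe on the embedding itself.

Ruiz Luyten and van der Schaar [3] proposed a theory of this comparison. They identify the size and the misspecification of a concept set as the quantities that matter, and they recommend the smallest set with low misspecification, especially for scarce data and distribution shift. For one known task, a single concept equal to the target suffices. The design problem arises when a concept set must serve many tasks, an extension that [3] suggests in a footnote. We address two questions about it.

1. **How small can an expressive concept set be?** For a known input distribution, $n$ concepts express whatever a probe learns from $n$ examples [4]. For Gaussian inputs, we show that the requirement grows linearly with the size of the covariance shift and saturates at order $\sqrt{nd}$.
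2. **What does the bottleneck do to sample efficiency?** For $\sqrt{nd}\ll m\ll d\le n^5$, we show that compressing the embedding by a factor $d/m$ multiplies the worst-case sample size by that factor, up to an explicit constant.

Section 3 defines the problem, Section 4 states the results, and Section 5 describes the optimal designs. All proofs are in Appendix A.

**Contributions.** All results concern Gaussian inputs, squared loss and linear output layers.

1. **The minimax size.** Theorem 1 gives the number of concepts with its leading constant, for tolerance $\varepsilon>2R$. The lower bound covers all measurable concepts.
2. **The minimax sample cost.** Theorem 2 gives the exchange rate between concepts and examples in the range above.
3. **A limit on concept selection.** Theorem 3 extends the $\sqrt{nd}$ lower bound, up to a logarithm, to concepts chosen from a fixed vocabulary after the task is known.

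## 2 Related Work

**Concept sets.** The risk formula in [3] assumes isotropic inputs and a given set of directions. We do not use it. Yan et al. [5] observed that large sets of random words predict almost as well as meaningful attributes. Srivastava et al. [6] bounded the error of $m$ random directions by a multiple of $1-m/d$. For the Gaussian tasks learnable from $n\ll d$ examples, we show that the relevant scale is $\sqrt{nd}$.

**Dimension complexity.** Kamath, Montasser and Srebro [4] used the representer theorem to obtain the bound $m\le n$ for a known distribution. They asked what happens when the features must be independent of the distribution. We study a Gaussian counterpart of their question, with a different formal notion of learnability. Recent separations concern statistical query algorithms [7] and neural networks [8]. Lower bounds based on the dimension of a feature space [9, 10] usually keep the input distribution fixed. We use their trace argument, but here the input distribution changes with the task.

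**Random features.** The quantity $\operatorname{tr}\Sigma(\Sigma+\kappa)^{-1}$ governs how many random features approximate ridge regression [11]. Our Lemma 1 is a version, uniform over spectra, of the formula for expected Gaussian projections in [12]. Our hard tasks are spiked models. In such models the minimum-norm solution is known to point in a useful direction even when it is heavily shrunk [13].

**Gaps and our contribution.** To our knowledge, earlier work gives neither the $\sqrt{nd}$ law nor its dependence on the shift. The main new tool is Lemma 4. It shows that, on a random spiked task, arbitrary nonlinear concepts predict no better than a fixed set of equally many directions.

## 3 What should a bottleneck preserve?

**Tasks.** A task $\mathcal T$ is the law of a pair $(x,y)$ with $x\sim N(0,\Sigma)$ in $\mathbb R^d$ and $\mathbb Ey^2=1$. The covariance may be singular. The label may be nonlinear or noisy. The risk of a predictor $F$ is $\mathbb E(y-F(x))^2$.

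**Concept sets.** A concept set of size $m$ is a Borel map $C:\mathbb R^d\to\mathbb R^m$. This includes both the membership functions and the directions of [3]. An intercept counts as one concept. We allow $C$ to be random, with a law that does not depend on the task.

**Definition 1 (Misspecification and probe risk).** For independent training inputs $x_1,\dots,x_N$, let

$$\mathcal E(C,\mathcal T)=\inf_{w\in\mathbb R^m}\mathbb E\big(y-w^\top C(x)\big)^2,$$

$$\mathcal R_N(C,\mathcal T)=\mathbb E_{x_1,\dots,x_N}\ \inf_{w\in\operatorname{span}\{C(x_1),\dots,C(x_N)\}}\mathbb E\big(y-w^\top C(x)\big)^2 .$$

The baseline risk is $\mathcal R_n(\mathcal T)=\mathcal R_n(\mathrm{Id},\mathcal T)$.

Minimum-norm least squares, ridge regression, gradient descent from zero and their rescalings all return weights in this span. The condition $\mathcal R_n(\mathcal T)\le R$ therefore holds whenever any of them has expected risk at most $R$.

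**Definition 2 (Bottleneck size).** Let $m^*=m^*(d,n,\Gamma,R,\varepsilon)$ be the least $m$ with the following property. For every source covariance $\Sigma_0$, some random concept set of size $m$ satisfies $\mathbb E_C\,\mathcal E(C,\mathcal T)\le\varepsilon$ for all tasks with

$$\mathcal R_n(\mathcal T)\le R\qquad\text{and}\qquad\Sigma_0\preceq\Sigma\preceq\Gamma\Sigma_0 .$$

The value $\Gamma=\infty$ means that $\Sigma$ is unrestricted.

For $p\in(0,1)$, we write $\bar p=p/(1-p)$ for its odds.

## 4 Theoretical results

We begin with expressiveness.

**Theorem 1.** *Fix $0<2R<\varepsilon<1$ and let $n\to\infty$.*

*(a) If $d/n\to\infty$ and $\Gamma\to\infty$, with $\Gamma=\infty$ allowed, then*

$$m^*=(1+o(1))\,\frac{\min\{\Gamma n\bar R,\ \sqrt{nd\bar R}\}}{\bar\varepsilon}.$$

*(b) Suppose $\Gamma=\infty$ and $n/d\to\nu\in(0,1)$. Define $\tau\in(0,1)$ by*

$$\bar\tau\,\bar\varepsilon=\sqrt{\bar\nu\,\bar R}.$$

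*If $\tau>2\nu$, then $m^*/d\to\tau$.*

The square root has a simple source. Each training input favors directions of large variance, and the risk weights those directions by their variance again. A probe therefore resolves the spectrum of $\Sigma^2$, whereas isotropic random concepts resolve the spectrum of $\Sigma$. By Cauchy–Schwarz, $n$ degrees of freedom for the first can amount to order $\sqrt{nd}$ for the second, and no more.

The lower bound does not rely on the generosity of Definition 1. Its tasks have noiseless linear labels. They are learned by the minimum-norm baseline of [3], multiplied by a positive scalar that depends only on $n$, $d$ and the spectrum.

We next consider sample efficiency. Let $N^*$ be the least $N$ for which some random concept set of size $m$ satisfies $\mathbb E_C\mathcal R_N(C,\mathcal T)\le\varepsilon$ on all tasks with $\mathcal R_n(\mathcal T)\le R$.

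**Theorem 2.** *Fix $0<R<\varepsilon<1$. If $n\to\infty$, $d\le n^5$, $m/\sqrt{nd}\to\infty$ and $m/d\to0$, then*

$$N^*=(1+o(1))\,\frac{\bar R}{\bar\varepsilon}\cdot\frac{nd}{m}.$$

For $\varepsilon$ close to $R$, this reads $N^*m\approx nd$. The product of the number of examples and the number of features is conserved.

### 4.1 Effect of task-specific selection

The pipeline in [3] filters a pool of candidate concepts using labeled data. For a pool fixed in advance, the next result bounds what any such filter can achieve.

**Theorem 3.** *Fix $R,\varepsilon\in(0,1)$. There is $c_0>0$ such that the following holds when $n$ and $d/n$ are large enough. Let $\mathcal V$ be a possibly random vocabulary of $M$ Borel concepts, with a law that does not depend on the task. If $1\le m\le M$ and*

$$m\log(eM/m)\le c_0\sqrt{nd},$$

*then some task with $\mathcal R_n(\mathcal T)\le R$ satisfies*

$$\mathbb E_{\mathcal V}\min_{C\subseteq\mathcal V,\ |C|=m}\mathcal E(C,\mathcal T)>\varepsilon .$$

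## 5 Concept set generation

Two designs attain Theorem 1. Both use concepts $x\mapsto\langle c_j,x\rangle$ with independent directions $c_j$.

1. **Source exemplars.** Draw $c_j\sim N(0,\Sigma_0)$. Each concept measures similarity to an unlabeled source example. In the regime of Theorem 1(a), this is asymptotically optimal for $\Gamma\le\sqrt{d/(n\bar R)}$.
2. **Isotropic directions.** Draw $c_j\sim N(0,I)$. This is asymptotically optimal for larger shifts, and also in Theorems 1(b) and 2.

For scale, substituting $d=512$, $n=40$, $R=0.1$ and $\varepsilon=0.25$ in the limiting formula of Theorem 1(b) gives about 115 concepts.

The upper bound in Theorem 2 concerns the best weights in a span of dimension at most $N$. When $(x,y)$ is jointly Gaussian, fitting these weights by least squares on $L>N+1$ fresh examples multiplies the risk by at most $(L-1)/(L-N-1)$ [14]. Hence $O(nd/m)$ examples also suffice for an explicit learner.

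## 6 Conclusion

For Gaussian inputs and in the stated regimes, we determined the minimax size and sample cost of a concept bottleneck. Covariance shift raises the size from order $n$ to order $\sqrt{nd}$, and nonlinear concepts do not improve the leading constant. A smaller bottleneck must rely on knowledge of which tasks will occur. Appendix B lists the limitations.

## A Proofs for the theoretical results

We prove the upper bounds in A.1 and A.2, and the lower bounds in A.3 to A.5.

### A.1 Projections onto Gaussian spans

For $B\succeq0$ and $\kappa>0$, write $D_B(\kappa)=\operatorname{tr}B(B+\kappa)^{-1}$.

**Lemma 1.** *Fix $\delta\in(0,1)$. Let $\Pi$ project onto the span of $N$ independent $N(0,B)$ vectors. There is a sequence $e_N\to0$, depending only on $\delta$, such that:*

*(i) if $D_B(\kappa)\ge(1+\delta)N$, then $\mathbb E\Pi\preceq B(B+\kappa)^{-1}+e_NI$;*

*(ii) if $D_B(\kappa)\le(1-\delta)N$, then $\mathbb E\Pi\succeq B(B+\kappa)^{-1}-e_NI$.*

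*Proof.* If $\operatorname{rank}B\le N$, then (i) is vacuous and (ii) is immediate. Otherwise, restrict to the range of $B$ and take $B=\operatorname{diag}(b_j)$. By sign symmetry, $\mathbb E\Pi$ is diagonal.

Fix an index $i$. With independent standard Gaussian vectors $g_j\in\mathbb R^N$, the Sherman–Morrison formula gives

$$\Pi_{ii}=\frac{b_iQ}{1+b_iQ},\qquad Q=g_i^\top A^{-1}g_i,\qquad A=\sum_{j\ne i}b_jg_jg_j^\top .$$

For $\alpha>0$, put $H=(A+\alpha)^{-1}$, $T=\operatorname{tr}H$ and $p_{j,k}=b_jg_j^\top H^kg_j$. Define the increasing function

$$X=X(T)=\alpha T+\sum_{j\ne i}\frac{b_jT}{1+b_jT}-N .$$

For smooth $\psi=\psi(T)$, Gaussian integration by parts in $g_j$ yields

$$\mathbb E\Big[\psi\big((1+b_jT)p_{j,1}-b_jT\big)\Big]=-\mathbb E\big[b_j\psi\,p_{j,2}+2b_j\psi'\,p_{j,3}\big].$$

Take $\psi=X/(1+b_jT)$ and sum over $j\ne i$. Since $\sum_jp_{j,1}=N-\alpha T$, the left sides sum to $-\mathbb EX^2$. On the right, use

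$$|b_j\psi|\le\frac{|X|}{T},\qquad |b_j\psi'|\le\frac{X'}{T}+\frac{|X|}{T^2},\qquad\sum_jp_{j,2}\le T,\qquad\sum_jp_{j,3}\le T^2 .$$

Together with $TX'\le X+N$, these give $\mathbb EX^2\le5\,\mathbb E|X|+2N$. Hence $\mathbb EX^2\le49N$.

(i) The event $T>1/\kappa$ implies $X\ge\delta N-1$, so it has probability $O_\delta(1/N)$. Letting $\alpha\downarrow0$ gives the same bound for $\operatorname{tr}A^{-1}=\mathbb E[Q\mid A]$. Jensen's inequality, conditionally on $A$, gives $\mathbb E\Pi_{ii}\le b_i/(b_i+\kappa)+O_\delta(1/N)$.

(ii) Take $\alpha=\delta N\kappa/2$. The event $T<1/\kappa$ implies $X\le-\delta N/2$, so it has probability $O_\delta(1/N)$. We have $Q\ge Q'=g_i^\top Hg_i$. When $T\ge1/\kappa$, the variable $Q'$ has conditional mean $T$ and conditional variance at most $2T/\alpha\le4T^2/(\delta N)$. The claim follows from

$$\frac{b_iQ'}{1+b_iQ'}\ge\frac{b_iT}{1+b_iT}-\frac{|Q'-T|}{T}.\qquad\square$$

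### A.2 Upper bounds

For $\eta>0$ and $u\in[0,1]$, let

$$\varphi_\eta(u)=\frac{\sqrt u}{\sqrt u+\eta\sqrt{1-u}} .$$

The odds of $\varphi_\eta(u)$ are $\sqrt{\bar u}/\eta$, and $1-\varphi_\eta(u)=\varphi_{1/\eta}(1-u)$. This function is not concave, but Jensen's inequality holds in the range we need.

**Lemma 2.** *Let $u_0\in(0,1)$ satisfy $v_0:=\varphi_\eta(u_0)\ge2u_0$. Every random variable $U\in[0,1]$ with $\mathbb EU\le u_0$ has $\mathbb E\varphi_\eta(U)\le v_0$.*

*Proof.* The inverse of $\varphi_\eta$ is $\psi(v)=\eta^2v^2/(\eta^2v^2+(1-v)^2)$. Its tangent $\ell$ at $v_0$ has slope

$$\frac{2u_0(1-u_0)}{v_0(1-v_0)}>0 .$$

The difference $\psi-\ell$ equals $(v-v_0)^2$ times an affine function, divided by a positive quadratic. It is therefore nonnegative on $[0,1]$ if it is nonnegative at both endpoints. The endpoint conditions are $1-v_0\le2(1-u_0)$ and $2u_0\le v_0$, and both hold. Thus $\ell(v_0)=u_0\ge\mathbb EU\ge\ell(\mathbb E\varphi_\eta(U))$. $\square$

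**Common setup.** Let $f=(\Sigma^{1/2})^\dagger\,\mathbb E[xy]$, so that $\|f\|\le1$. The risk of a weight vector $w$ is

$$1-\|f\|^2+\|f-\Sigma^{1/2}w\|^2 .$$

Its minimum over a subspace $W$ is $1-f^\top\Pi f$, where $\Pi$ projects onto $\Sigma^{1/2}W$. Lemma 1 thus applies with:

- $B=\Sigma^2$ for the baseline;
- $B=\Sigma$ for isotropic directions;
- $B=\Sigma^{1/2}\Sigma_0\Sigma^{1/2}$ for source exemplars.

Fix a small $\delta>0$ and put

$$R_+=R+\delta,\qquad\varepsilon_-=\varepsilon-\delta,\qquad n'=(1+\delta)n,\qquad c=\bar\varepsilon_-/\bar R_+>1 .$$

Consider any task with $\mathcal R_n(\mathcal T)\le R$. All error terms below are uniform over such tasks.

The values of $m$ and $N$ used below eventually exceed $n'$. If $\operatorname{rank}\Sigma\le n'$, each design therefore spans the range of $\Sigma$ and has risk $1-\|f\|^2\le R$.

Otherwise, let $\lambda_j$ be the eigenvalues of $\Sigma$ and choose $t>0$ such that

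$$u_j=\frac{\lambda_j^2}{\lambda_j^2+t^2}\qquad\text{satisfy}\qquad\sum_{j=1}^du_j=n' .$$

In the eigenbasis of $\Sigma$, let $U$ equal $u_j$ with probability $f_j^2$, and zero with the remaining probability. For large $n$, Lemma 1(i) gives

$$\mathbb E(1-U)\le R_+ .\tag{1}$$

The map $r\mapsto cr/(1-r+cr)$ is increasing and concave, and it sends $R_+$ to $\varepsilon_-$. Applying it to $1-U$ gives

$$1-f^\top\Sigma^2(\Sigma^2+ct^2)^{-1}f\le\varepsilon_- .\tag{2}$$

**Theorem 1, isotropic directions.** Let $\eta=\bar\varepsilon_-/\sqrt{\bar R_+}$. For small $\delta$, we have $\varphi_{1/\eta}(R_+)=\varepsilon_-\ge2R_+$. Since $\lambda_j/(\lambda_j+\eta t)=\varphi_\eta(u_j)$, Lemma 2 and (1) give

$$1-f^\top\Sigma(\Sigma+\eta t)^{-1}f=\mathbb E\,\varphi_{1/\eta}(1-U)\le\varepsilon_- .$$

In both parts of the theorem, $\varphi_\eta(n'/d)\ge2n'/d$ for small $\delta$ and large $n$. Applying Lemma 2 to a uniformly chosen $u_j$ gives

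$$D_\Sigma(\eta t)\le d\,\varphi_\eta(n'/d).$$

By Lemma 1(ii), $m=\lceil d\,\varphi_\eta(n'/d)/(1-\delta)\rceil$ directions have expected misspecification at most $\varepsilon_-+e_m\le\varepsilon$. Letting $n\to\infty$ and then $\delta\downarrow0$ gives the bounds $\sqrt{nd\bar R}/\bar\varepsilon$ in (a) and $\tau d$ in (b).

**Theorem 1, source exemplars.** Here $\Sigma^2/\Gamma\preceq B\preceq\Sigma^2$. Take $\kappa=ct^2/\Gamma$, and note that eventually $\Gamma\ge c$. Operator monotonicity of $B\mapsto B(B+\kappa)^{-1}$ gives

$$B(B+\kappa)^{-1}\succeq\Sigma^2(\Sigma^2+ct^2)^{-1},\qquad D_B(\kappa)\le D_{\Sigma^2}(\kappa)\le\Gamma n'/c .$$

By (2) and Lemma 1(ii), $m=\lceil\Gamma n'/(c(1-\delta))\rceil$ exemplars suffice. Letting $\delta\downarrow0$ gives the bound $\Gamma n\bar R/\bar\varepsilon$. $\square$

**Theorem 2, upper bound.** Take $C(x)=Gx$, where $G$ is a standard Gaussian $m\times d$ matrix. Conditionally on $G$, Lemma 1 applies with $B=\hat\Sigma^2$, where

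$$\hat\Sigma=\Sigma^{1/2}G^\top G\,\Sigma^{1/2}/m .$$

We use $\kappa=h^2$ with $h=\sqrt c\,t$.

*The risk.* We have $D_\Sigma(h)\le\sum_j\sqrt{u_j}\le\sqrt{dn'}=o(m)$. By [15], a Gaussian covariance with norm at most one and trace at most $D$ is estimated from $m$ samples with expected operator error $O(\sqrt{D/m}+D/m)$. Therefore

$$Z=(\Sigma+h)^{-1/2}(\hat\Sigma-\Sigma)(\Sigma+h)^{-1/2}$$

has norm $o_P(1)$.

When $\|Z\|\le1/2$, we have $\Sigma+h\preceq2(\hat\Sigma+h)$. Every $A\succeq0$ satisfies $\|(A+h)^{1/2}(A+ih)^{-1}\|^2\le2/h$. The resolvent identity then gives

$$h\,\big\|(\hat\Sigma+ih)^{-1}-(\Sigma+ih)^{-1}\big\|\le3\|Z\| .$$

Since $h^2(A^2+h^2)^{-1}=\operatorname{Re}\,ih(A+ih)^{-1}$, inequality (2) implies

$$1-f^\top B(B+h^2)^{-1}f\le\varepsilon_-+o_P(1).$$

*The degrees of freedom.* At most $(1+\delta)n'/\delta$ eigenvalues of $\Sigma$ exceed $\sqrt\delta\,t$. Set them to zero to obtain $\Sigma_1$, which satisfies $\operatorname{tr}\Sigma_1^2\le(1+\delta)n't^2$. For $Y=G\Sigma_1G^\top/m$,

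$$\|\mathbb EY\|_F^2=\frac{(\operatorname{tr}\Sigma_1)^2}{m}\le\frac dm\operatorname{tr}\Sigma_1^2,\qquad\mathbb E\|Y-\mathbb EY\|_F^2\le2\operatorname{tr}\Sigma_1^2 .$$

The matrices $\hat\Sigma$ and $G\Sigma G^\top/m$ have the same nonzero eigenvalues. Interlacing and $d/m\to\infty$ give

$$D_B(h^2)\le\frac{(1+\delta)n'}{\delta}+\frac{\|Y\|_F^2}{h^2}\le(1+\delta+o_P(1))\frac{n'd}{cm}.$$

Take $N=\lceil(1+2\delta)n'd/((1-\delta)cm)\rceil$. Lemma 1(ii) applies with probability tending to one, and $\mathcal R_N\le1$ always. Thus $\mathbb E_C\mathcal R_N\le\varepsilon_-+o(1)$. Finally let $\delta\downarrow0$. $\square$

### A.3 The hard tasks

For $\theta\ne0$, put $\mu=\|\theta\|^2$ and $s=1+\mu$. Define the task $\mathcal T_\theta$ by

$$x=\xi\theta+z,\qquad y=\frac{\langle\theta,x\rangle}{\sqrt{\mu s}},$$

where $\xi\sim N(0,1)$ and $z\sim\gamma:=N(0,I_d)$ are independent. Its covariance is $\Sigma_\theta=I+\theta\theta^\top$. We write $\mathbb E_\theta$ for expectation with $\theta$ held fixed.

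**Lemma 3.** *Let $n\to\infty$ and $d-n\to\infty$, and put $q=n/(d-n)$. The minimum-norm interpolator, multiplied by $\beta=s(1+sq)/(1+s^2q)$, has expected risk $1/(1+s^2q)+o(1)$ on $\mathcal T_\theta$, uniformly in $\theta$.*

*Proof.* Let $\mathbf y$ be the vector of training labels. The Gram matrix is $s\,\mathbf y\mathbf y^\top+W$, where $W$ is an independent Wishart matrix with $d-1$ degrees of freedom. The weights $\sum_i\alpha_ix_i$ have risk $(s\,\alpha^\top\mathbf y-1)^2+\alpha^\top W\alpha$.

Our estimator has $\alpha=\beta W^{-1}\mathbf y/(1+sQ)$, where $Q=\mathbf y^\top W^{-1}\mathbf y$. The variable $Q$ is distributed as a ratio of independent $\chi^2_n$ and $\chi^2_{d-n}$ variables. With

$$\pi=\frac{s^2q}{1+s^2q},\qquad J=\frac{Q(1+sq)}{q(1+sQ)},$$

the risk equals $(\pi J-1)^2+\pi(1-\pi)J^2q/Q$.

Now $J$ lies between $1$ and $Q/q$, and $J^2q/Q$ lies between $q/Q$ and $Q/q$. Both of these ratios tend to one in $L^2$. The expected risk is therefore $1-\pi+o(1)$. $\square$

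### A.4 Nonlinear concepts act as directions

Fix a concept set $C$ of size $m$. Let $V$ consist of its linear combinations that lie in $L^2(\gamma)$. The density of $N(0,\Sigma_\theta)$ relative to $\gamma$ is at least $s^{-1/2}$, so

$$\|F\|_\gamma^2\le\sqrt s\ \mathbb E_\theta F^2 .\tag{3}$$

Thus $V$ contains every linear combination of the concepts that has finite risk. For $F\in V$, let $u_F=\mathbb E_\gamma[xF(x)]$. These vectors lie in a subspace of dimension at most $m$ that does not depend on $\theta$. Define

$$\Delta(\theta)=\sup_{F\in V,\ \mathbb E_\theta F^2\le1}\Big(\big|\mathbb E_\theta[\xi F(x)]-\langle\theta,u_F\rangle\big|+\big\|\mathbb E_\theta[zF(x)]-u_F\big\|\Big).$$

**Lemma 4.** *Let $\theta=\sigma g$ with $g\sim\gamma$. If $d\to\infty$, $d\sigma^4\to0$ and $m\sigma^4\sqrt{1+d\sigma^2}\to0$, then $\mathbb E\Delta(\theta)\to0$, uniformly over $C$.*

*Proof.* The idea is to shrink the noise slightly, so that conditional expectations become exact Ornstein–Uhlenbeck averages.

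*Step 1: changing the noise.* Fix $K\ge1$. Eventually $\sigma K\le1/2$. On the event $\Omega=\{|\xi|\le K\}$, put $\rho=\sigma\xi$, and let $\Lambda$ be the density of $N(0,(1-\rho^2)I)$ relative to $\gamma$, evaluated at $z$. For $p=1,\dots,4$,

$$\mathbb E_z\Lambda^p=\big[(1-\rho^2)^{p-1}(1+(p-1)\rho^2)\big]^{-d/2}=e^{O(d\rho^4)} .$$

Hence $\mathbb E_z(\Lambda-1)^4\to0$ uniformly on $\Omega$. Define

$$\tilde\xi=\frac{\mathbf 1_\Omega\,\Lambda\,\xi}{\mathbb E[\xi^2\mathbf 1_\Omega]},\qquad\tilde z=\frac{\mathbf 1_\Omega\,\Lambda\,z}{(1-\rho^2)\,\mathbb P(\Omega)} .$$

By Hölder's inequality, both $\|\tilde\xi-\xi\|_2$ and $\sup_{\|b\|=1}\|\langle b,\tilde z-z\rangle\|_2$ vanish when $d\to\infty$ and then $K\to\infty$. Neither depends on $\theta$ or $C$. By Cauchy–Schwarz, it suffices to prove the lemma for fixed $K$, with $\xi F(x)$ and $zF(x)$ replaced by $\tilde\xi F(x)$ and $\tilde zF(x)$.

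*Step 2: Hermite expansion.* Write $F=\sum_kF_k$ for the decomposition of $F$ by Hermite degree in $L^2(\gamma)$. Mehler's formula and integration by parts give

$$\mathbb E_z[\Lambda F(\rho g+z)]=\sum_{k\ge0}\rho^kF_k(g),\qquad\mathbb E_z\Big[\frac{\Lambda z}{1-\rho^2}F(\rho g+z)\Big]=\sum_{k\ge1}\rho^{k-1}\nabla F_k(g).$$

These identities hold for polynomials. They extend to $L^2(\gamma)$ because, for each $g$, the left sides are bounded functionals of $F$, uniformly in $|\rho|\le1/2$.

Averaging over $\xi$ gives

$$\mathbb E_\theta[\tilde\xi F]=\sum_ka_kF_k(g),\qquad\mathbb E_\theta[\tilde zF]=\sum_kb_k\nabla F_k(g).$$

By symmetry, $a_k=b_k=0$ for even $k$. Our normalization gives $a_1=\sigma$ and $b_1=1$, so the terms with $k=1$ are exactly $\langle\theta,u_F\rangle$ and $u_F$. The remaining coefficients satisfy $|a_k|,|b_k|\le(\sigma K)^{k-1}$.

*Step 3: the remainder.* Let $r_g(F)\in\mathbb R^{1+d}$ collect the terms with $k\ge3$. Orthogonality and $\mathbb E\|\nabla F_k\|^2=k\|F_k\|_\gamma^2$ give

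$$\mathbb E_g\|r_g(F)\|^2\le\sum_{k\ge3}(k+1)(\sigma K)^{2k-2}\|F_k\|_\gamma^2\le4(\sigma K)^4\|F\|_\gamma^2 .$$

The map $r_g$ is linear. Summing over an orthonormal basis of $V$ gives

$$\mathbb E_g\sup_{F\in V,\ \|F\|_\gamma\le1}\|r_g(F)\|^2\le4m(\sigma K)^4 .$$

By (3) and Cauchy–Schwarz,

$$\mathbb E_g\sup_{F\in V,\ \mathbb E_\theta F^2\le1}\|r_g(F)\|\le2K^2\Big(m\sigma^4\sqrt{1+d\sigma^2}\Big)^{1/2}\to0 .\qquad\square$$

The next lemma converts this estimate into a bound on the risk.

**Lemma 5.** *Let $F\in V$ satisfy $\mathbb E_\theta F^2\le1$. Let $S$ be any subspace containing $u_F$, and suppose $a=\|P_S\theta\|^2<\mu$. Then*

$$\sqrt{\mathbb E_\theta(y-F)^2}\ \ge\ \sqrt{\frac{1-a/\mu}{1+a}}-\Delta(\theta)\sqrt{\frac{1+\mu}{\mu-a}} .$$

*Proof.* Define

$$r=\mathbb E_\theta\big[\xi-\langle P_S\theta,z\rangle\,\big|\,x\big]=\langle\theta-P_S\theta,\ \Sigma_\theta^{-1}x\rangle .$$

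Since $\langle\theta,u_F\rangle=\langle P_S\theta,u_F\rangle$, we have $|\mathbb E_\theta[rF]|\le\Delta(\theta)\sqrt{1+a}$. Direct calculation gives

$$\mathbb E_\theta[ry]=\frac{\mu-a}{\sqrt{\mu s}},\qquad\mathbb E_\theta r^2=\frac{(\mu-a)(1+a)}{s}.$$

Apply Cauchy–Schwarz to $\mathbb E_\theta[r(y-F)]$. $\square$

The best predictor in a linear space is a projection of $y$, so it satisfies the condition $\mathbb E_\theta F^2\le1$.

### A.5 Lower bounds

Fix a small $\delta>0$ and put $R_-=R-\delta$ and $\varepsilon_+=\varepsilon+\delta$. Draw $\theta=\sigma g$, where

$$s_0:=1+d\sigma^2=(q\bar R_-)^{-1/2},\qquad q=\frac{n}{d-n}.$$

If $n/d\to0$, then $s_0\to\infty$ and $\sigma^4\sim1/(nd\bar R_-)$. In Theorem 1(b), we have $\sqrt{\bar\nu\bar R}=\bar\tau\bar\varepsilon>4\bar\nu\bar R$, so eventually $s_0>4$. In both cases $\sigma$ is well defined, and $d\sigma^4\le1/(n\bar R_-)\to0$.

Since $s/s_0\to1$ in probability, Lemma 3 shows that $\mathcal R_n(\mathcal T_\theta)\le R$ with probability tending to one.

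All quantities to be bounded lie in $[0,1]$. It therefore suffices to bound their averages over $\theta$ from below, uniformly over deterministic concept sets or vocabularies. Averaging over a random one and discarding the exceptional $\theta$ then gives a single hard task.

**Theorem 1, lower bound.** First take $\Gamma=\infty$. Choose $m$ such that

$$\frac{m}{d-m}\sim\frac{1}{s_0\bar\varepsilon_+}.$$

Then $m\to\infty$, the ratio $m/d$ stays away from one, and $m\sigma^2$ is bounded. Lemma 4 applies because

$$m\sigma^4\sqrt{1+d\sigma^2}=O\big(\sqrt{\sigma^4+d\sigma^6}\big)\to0 .$$

Let $S$ be a fixed $m$-dimensional subspace containing every $u_F$. Then $a/(m\sigma^2)\to1$ and $\mu/(d\sigma^2)\to1$ in probability. Lemma 5 gives

$$\mathcal E(C,\mathcal T_\theta)\ge\frac{1-m/d}{1+m\sigma^2}-o_P(1).$$

The odds of this fraction are $(d-m)/(s_0m)\to\bar\varepsilon_+$. Hence $m^*>m$ eventually. Letting $\delta\downarrow0$ proves (b), and also (a) for $\Gamma=\infty$.

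For finite $\Gamma$, run the same argument in dimension

$$k=\min\{d,\ \lfloor(1-\delta)\Gamma^2n\bar R_-\rfloor\},$$

with $\Sigma_0=I_k\oplus0$. We have $k/n\to\infty$ and $s_0^2\le(1-\delta)\Gamma^2$. The shift constraint $s\le\Gamma$ thus holds with probability tending to one. We obtain

$$m^*\ge(1-o(1))\sqrt{nk\bar R_-}\big/\bar\varepsilon_+ .$$

Letting $\delta\downarrow0$ completes (a). $\square$

**Theorem 2, lower bound.** The hypotheses imply $n/d\to0$. Lemma 4 applies because $d\le n^5$ gives

$$m\sigma^4\sqrt{1+d\sigma^2}=O\Big(\frac md\cdot\frac{(d/n)^{1/4}}{n}\Big)=O(m/d)\to0 .$$

Take $N=\lfloor\bar R_-nd/(\bar\varepsilon_+m)\rfloor$. Then $N\to\infty$, $Nm\sigma^4\to1/\bar\varepsilon_+$ and $N\sigma^2\to0$.

Let $S$ be a fixed $m$-dimensional subspace containing every $u_F$. The training inputs $x_i=\xi_i\theta+z_i$ determine which $F\in V$ are available to the probe. The corresponding vectors $u_F$ form a subspace $S'\subseteq S$ of dimension at most $N$.

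Given all pairs $(\xi_i,x_i)$, the vector $\theta$ is Gaussian with some mean $\hat\theta$ and covariance at most $\sigma^2I$. Consequently,

$$\mathbb E\|P_{S'}(\theta-\hat\theta)\|^2\le N\sigma^2\to0 .$$

Given only the $\xi_i$, the mean $\hat\theta$ is centered Gaussian with covariance

$$\frac{\sigma^4\sum_i\xi_i^2}{1+\sigma^2\sum_i\xi_i^2}\,I .$$

It follows that $\|P_{S'}\hat\theta\|^2\le\|P_S\hat\theta\|^2\le Nm\sigma^4(1+o_P(1))$. Hence $a=\|P_{S'}\theta\|^2\le1/\bar\varepsilon_++o_P(1)$.

Since $\mu\to\infty$ in probability, Lemma 5 applied to $S'$ shows that the best available predictor has risk at least $\varepsilon_+-o_P(1)$. The risk $\mathcal R_N$ is nonincreasing in $N$, so $N^*>N$ eventually. Let $\delta\downarrow0$. $\square$

**Theorem 3.** Take $\delta=R/2$ and fix the vocabulary. Put $p=8m\log(eM/m)$. Below, $A_1,A_2,A_3$ are absolute constants.

Let $\mathcal B$ consist of all sets $\{F>b\}$, where $F$ is a linear combination of $m$ vocabulary concepts. This is a union of $\binom Mm$ classes of VC dimension at most $m+1$. By [16], its covering numbers in $L^2$ of any probability measure satisfy, for $r\le1$,

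$$\mathcal N(r)\le\binom Mm(A_1/r)^{2(m+1)},\qquad\text{so}\qquad\mathcal N(r)^{1/p}\le A_2r^{-1/2}.$$

Condition on $\xi$. The vectors $x/\sqrt{1+\sigma^2\xi^2}$ and $g$ are standard Gaussian with correlation $\rho$, where $|\rho|\le\sigma|\xi|$. Thus $\mathbb P_\theta(x\in B\mid\xi)$ is the Ornstein–Uhlenbeck operator $\mathsf T_\rho$ applied to a rescaled indicator of $B$, evaluated at $g$. When $|\rho|\sqrt p\le1$, hypercontractivity [17] gives, for centered $\phi$,

$$\|\mathsf T_\rho\phi\|_p\le\|\mathsf T_{\rho\sqrt p}\,\phi\|_2\le|\rho|\sqrt p\,\|\phi\|_2 .$$

Take nets of $\mathcal B$ at scales $2^{-j}$, starting from $\{\emptyset\}$, and link each net point to a nearest point of the preceding net. At level $j$, the expected largest centered increment is at most

$$\mathcal N(2^{-j})^{1/p}\,|\rho|\sqrt p\ 2^{1-j}.$$

These bounds are summable, and $\phi\mapsto\mathsf T_\rho\phi(g)$ is continuous on $L^2(\gamma)$ for each $g$. Therefore

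$$\mathbb E_g\sup_{B\in\mathcal B}\big|\mathbb P_\theta(x\in B\mid\xi)-\mathbb E_g\mathbb P_\theta(x\in B\mid\xi)\big|\le A_3\,\sigma|\xi|\sqrt p .$$

With $A_3\ge1$, this also holds trivially when $|\rho|\sqrt p>1$. The centering term is even in $\xi$. Hence $Z=\sup_{B\in\mathcal B}|\mathbb E_\theta[\xi\mathbf 1_B(x)]|$ satisfies $\mathbb EZ\le A_3\sigma\sqrt p$.

Let $F$ be the best predictor on the best $m$ concepts for $\mathcal T_\theta$, and let $\mathcal E$ be its risk. Since $\mathbb E_\theta[\xi\mid x]=\sqrt{\mu/s}\,y$,

$$\mathbb E_\theta[\xi F]=\sqrt{\mu/s}\,(1-\mathcal E).$$

Clip $F$ to $[-L,L]$ to obtain $F_L$. Integration over level sets gives $|\mathbb E_\theta[\xi F_L]|\le2LZ$. Hölder's and Chebyshev's inequalities give

$$|\mathbb E_\theta[\xi(F-F_L)]|\le\|\xi\|_4\,\mathbb P_\theta(|F|>L)^{1/4}\le2L^{-1/2}.$$

Since $\mu/s\to1$ in probability,

$$\mathbb E(1-\mathcal E)\le2LA_3\sigma\sqrt p+2L^{-1/2}+o(1).$$

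By hypothesis, $\sigma^2p\le(8+o(1))\,c_0/\sqrt{\bar R_-}$. Choose $L$ large and then $c_0$ small, so that the right side is eventually below $(1-\varepsilon)/2$. $\square$

## B Extended Limitations

**Model.** The results concern Gaussian inputs, squared loss and linear output layers. They are asymptotic, and we report no experiments. The upper bounds use unbounded linear scores, as in Section 4 of [3].

**Worst-case tasks.** The lower bounds do not prevent a small concept set from helping on a narrower family of tasks. Theorem 3 covers selection from a fixed vocabulary, but it does not cover concepts created for the task at hand. The optimal designs carry no guarantee of interpretability.

**The baseline.** When $n\ll d$, the scalar in Lemma 3 is needed for small squared error. It changes neither the signs nor the ranking of the baseline's predictions.

**Parameter ranges.** We do not determine the exact size for bounded $\Gamma$, for $\varepsilon\le2R$, or for $\tau\le2\nu$. The condition $d\le n^5$ is used only in the lower bound of Theorem 2, and we do not know whether it is necessary.
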